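# Aggregating Incomplete Rankings by Lottery

Claude

*Autonomous unpublished manuscript*

**Abstract**

This study asks how often a unanimous comparison must be overturned when each individual ranks only a given subset of finitely many alternatives and the aggregate ranking is drawn by lottery. Okumura (2024) identifies the evaluability profiles for which the answer is "never", and finds that independence of irrelevant alternatives (IIA) makes no difference to this class. For every evaluability profile, we determine the least worst-case probability of overturning under IIA up to an absolute constant factor. It is given by the least probability with which alternatives must be set aside at random so that the remaining ones satisfy Okumura's condition. If every pair of alternatives has a common evaluator, the ratio of the two probabilities tends to one as they tend to zero. Moreover, IIA is no longer free. It raises the least probability by at most a factor logarithmic in the number of individuals, and this order is attained.

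## 1 Introduction

This study considers a committee that has to rank some proposals although its members are excused from evaluating certain of them, for instance because of conflicts of interest. Unanimous opinions can then form a cycle: everyone who evaluates both $a$ and $b$ prefers $a$, everyone who evaluates both $b$ and $c$ prefers $b$, and so on back to $a$. Every ranking overturns one of these opinions. By drawing the ranking at random, however, the committee can spread the risk. How small a risk can it promise to every unanimous opinion?

We use the model of Ohbo et al. (2005) and Okumura (2024), in which the list of the sets evaluated by the individuals is called an evaluability profile. Two alternatives are adjacent if somebody evaluates both. Okumura (2024) shows that the Pareto criterion can be met if and only if each cycle of this graph is evaluated in full by some individual. He also shows that the same condition is necessary and sufficient when IIA is added. Thus, in his setting, IIA is free.

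We call the worst-case probability that a lottery overturns a unanimous comparison its *error*. Let $\varepsilon_{\rm PC}$ be the least error, and let $\varepsilon_{\rm IIA}$ be the least error when the probability of ranking $a$ above $b$ may depend only on the opinions about $a$ and $b$. We compare them with an index $\kappa$ of the evaluability profile. Suppose that some alternatives are set aside at random so that the rest satisfy Okumura's condition. Then $\kappa$ is the best bound that can be guaranteed for every alternative on the probability of being set aside.

First, if every pair of alternatives has a common evaluator, we show that
$$\frac{\kappa}{(1+18\sqrt\kappa)^2}\le \varepsilon_{\rm IIA}\le\kappa .$$
The upper bound comes from a random dictatorship, which is therefore asymptotically optimal as $\kappa\to0$. Second, for an arbitrary evaluability profile, we show that $\varepsilon_{\rm IIA}$ and $\kappa$ agree up to an absolute constant factor. Third, with $N$ individuals, $\varepsilon_{\rm IIA}$ is at most $O(\log N)$ times $\varepsilon_{\rm PC}$. Fourth, we consider $n$ alternatives with one individual excused from each set of $k$ of them. If $k=o(n)$, the least error is asymptotically $1/n$ without IIA and $k/n$ with it. If $k=n/4$, the former tends to zero while the latter does not, and the logarithmic factor is attained up to a constant.

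Theorems 1 and 2 of Okumura (2024), which extend an impossibility result of Ando et al. (2003), correspond to the case of zero error. We use his rule and their cyclic profiles. We are not aware of earlier estimates of the error in the cases that they show to be impossible.

Three other lines of work are related. First, for complete rankings and zero error, Barberà and Sonnenschein (1978) show that independent lotteries give coalitions a subadditive power. McLennan (1980) shows that this power is additive when there are at least six alternatives; see also Nandeibam (2003). Our Lemma 4 makes this argument approximate by means of a theorem of Kalton and Roberts (1983). Second, Leung et al. (2015) obtain an approximate random dictatorship theorem for anonymous rules that choose one winner under an incentive condition. Third, Kalai (2002) and Mossel (2012) prove quantitative versions of the theorem of Arrow (1963) in which the submitted rankings are random. All of these studies assume complete rankings, whereas our subject is how the error depends on who evaluates what.

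## 2 Model and technical results

### 2.1 Problems

Let $A$ and $V$ be finite sets of alternatives and individuals, with $|A|,|V|\ge3$. Individual $v$ evaluates a set $A_v\subseteq A$ with $|A_v|\ge2$. We fix the **evaluability profile** $(A_v)_{v\in V}$ and write
$$V(a)=\{v: a\in A_v\},\qquad V(ab)=V(a)\cap V(b).$$

Let $G$ be the graph on $A$ in which distinct $a,b$ are adjacent if $V(ab)\ne\emptyset$. Following Fujiwara-Greve et al. (2023), the evaluability profile is **non-trivial** if $G$ is complete.

A set of alternatives is **covered** if it is contained in some $A_v$. A cycle of $G$ is covered if its set of nodes is. A **clique** is a set of at least two pairwise adjacent alternatives. Note that an uncovered subset of a clique has at least three elements, and hence is the node set of an uncovered cycle.

### 2.2 Random aggregating ranking functions and properties

Each individual $v$ submits a weak order $R_v$ on $A_v$. An ordered pair $(a,b)$ is **unanimous** at $\mathbf R=(R_v)_{v\in V}$ if $a$ and $b$ are adjacent and everyone in $V(ab)$ strictly prefers $a$ to $b$.

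A **random aggregating ranking function** (hereafter **RARF**) assigns to each $\mathbf R$ a lottery over the linear orders on $A$. Let $p_{ab}(\mathbf R)$ be the probability that $a$ is ranked above $b$. We consider two properties.

First, an RARF satisfies the **$\varepsilon$-Pareto criterion** (hereafter **$\varepsilon$-PC**) if $p_{ba}(\mathbf R)\le\varepsilon$ whenever $(a,b)$ is unanimous at $\mathbf R$.

Second, it satisfies **IIA** if, for all adjacent $a,b$, the number $p_{ab}(\mathbf R)$ depends only on the restrictions of $R_v$ to $\{a,b\}$ for $v\in V(ab)$.

Both properties concern adjacent pairs only, as in the proofs of Okumura (2024). Lotteries over weak orders would add nothing, since ties can be broken by a fixed linear order.

Let $\varepsilon_{\rm PC}$ be the least $\varepsilon$ for which some RARF satisfies $\varepsilon$-PC. Let $\varepsilon_{\rm IIA}$ be the least $\varepsilon$ for which some RARF satisfies both $\varepsilon$-PC and IIA. The minima exist by compactness. The uniform lottery shows that $\varepsilon_{\rm PC}\le\varepsilon_{\rm IIA}\le1/2$.

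When we say that an individual "ranks $a,b,c$", we mean that this list is extended to a linear order on $A$ and that she submits its restriction to $A_v$.

### 2.3 Set functions

The following result is due to Kalton and Roberts (1983). We quote it with the constant of Feige et al. (2020, Theorem 1.3 of the arXiv version). See Ho and Kania (2026) for a recent improvement of the constant.

**Remark 1.** *Let $h:2^V\to\mathbb R$ satisfy $|h(S)+h(T)-h(S\cup T)-h(\emptyset)|\le\eta$ for all disjoint $S,T$. Then there are real numbers $c_0$ and $(c_v)_{v\in V}$ such that $|h(S)-c_0-\sum_{v\in S}c_v|\le24\eta$ for all $S\subseteq V$.*

### 2.4 Graphs

The **cyclomatic number** of a connected graph is the number of edges outside a spanning tree. A **splitting** of a graph $H$ is a directed graph obtained as follows. Each node of $H$ is replaced by any number of copies. Each edge of $H$ is either discarded, or attached to one copy of each of its ends and given a direction.

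**Lemma 1.** *Let $H$ be a connected simple graph with cyclomatic number $r\ge1$. Then $H$ has a splitting $D$ such that*

*(i) each node of $D$ has in-degree at most one or out-degree at most one, and*

*(ii) every set of nodes that meets all directed cycles of $D$ has at least $r/10^6$ elements.*

**Proof.** Let $d=10^4$. If $r\le100d$, a single directed cycle suffices. Thus, suppose that $r>100d$.

First, we cut a spanning tree into pieces. Call the $r$ edges outside the tree *chords*. For each end of each chord, attach a new leaf, called a *terminal*, to the tree at that end. Root the enlarged tree at a non-terminal node.

As long as at least $d$ terminals remain, take a lowest node $x$ whose subtree contains at least $d$ terminals. Each branch descending from $x$ contains fewer than $d$ terminals, so some union of these branches contains at least $d$ and fewer than $2d$. Make this union, together with $x$, a *piece*, and remove it from the tree except for $x$. What remains at the end is the last piece. The pieces are edge-disjoint trees, and their number $n$ satisfies $n\le2r/d+1\le2.01r/d$.

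Give each piece its own copies of its nodes. Attach each end of a chord to the copy in the piece that contains the corresponding terminal, and then discard the terminals. The pieces and chords form a multigraph $J$ with $n$ nodes and $r$ edges, in which all degrees are less than $2d$.

If $J$ has at least $r/3$ loops, then at least $r/(3d)$ pieces carry a loop. Each of these pieces yields a cycle, and the cycles are node-disjoint. Directing each of them cyclically and discarding everything else gives $D$.

Otherwise, the pieces can be divided into two classes $X$ and $Y$ with at least $r/3$ chords between them. Let $J'$ be this bipartite multigraph, and let $s=\lfloor r/(48d)\rfloor$. Since $r>100d$, we have $s\ge r/(72d)$.

Second, we choose a matching of $J'$. A matching is *uniquely restricted* if no other matching covers exactly the same nodes (Golumbic et al. 2001). Such a matching is determined by its nodes. Hence the number of uniquely restricted matchings with $s$ edges is at most
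$$\binom{|X|}{s}\binom{|Y|}{s}\le\Big(\frac{en}{2s}\Big)^{2s}\le(2.01\cdot36e)^{2s}<200^{2s}=(4d)^s .$$

Choose $2s$ edges of $J'$ one after another, each uniformly among the edges disjoint from those already chosen. At least $r/3-2s\cdot4d\ge r/6$ edges are available at every step. Therefore, any $s$ given edges are all chosen with probability at most $(2s)^s(6/r)^s\le(4d)^{-s}$. It follows that some matching $M$ with $2s$ edges contains no uniquely restricted matching with $s$ edges.

Third, we define $D$. Keep the pieces covered by $M$ and the edges of $J'$ between them. Direct the edges of $M$ from $X$ to $Y$, and the other edges of $J'$ from $Y$ to $X$. In each piece of $X$, direct the tree toward the end of its edge of $M$. In each piece of $Y$, direct the tree away from the end of its edge of $M$. Nodes in pieces of $X$ have out-degree one, and nodes in pieces of $Y$ have in-degree one. Thus, (i) holds.

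Now delete at most $s$ nodes of $D$. Some $s$ edges of $M$ have both of their pieces intact. These edges do not form a uniquely restricted matching, so their pieces contain an alternating cycle of $J'$, possibly of length two. Following this cycle through the trees gives a directed cycle of $D$ that avoids the deleted nodes. Since $s\ge r/10^6$, (ii) holds. **Q.E.D.**

## 3 Results

We start from the condition of Okumura (2024).

**Condition 1.** *Every cycle of $G$ is covered.*

We call a set $B\subseteq A$ **safe** if every cycle of $G$ whose nodes all lie in $B$ is covered. Define
$$\kappa=\min\ \max_{a\in A}\ \Pr(a\notin B),$$
where the minimum is taken over all lotteries on safe sets $B$. Then $\kappa=0$ if and only if Condition 1 holds.

For a clique $K$, we also define
$$\delta(K)=\min_{\mu}\max_{a\in K}\mu\big(V\setminus V(a)\big)=\max_{\nu}\min_{v\in V}\nu(K\setminus A_v). \tag{1}$$
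Here $\mu$ and $\nu$ range over the probability distributions on $V$ and on $K$, respectively, and the equality is the minimax theorem. If the evaluability profile is non-trivial, then the safe sets are exactly the covered sets, and hence $\kappa=\delta(A)$.

We introduce an RARF $F^*$. First, draw $B$ from a lottery that attains $\kappa$.

Second, rank $B$ by the rule of Okumura (2024), which we restate in terms of the blocks of the graph induced on $B$. In a block with at least three nodes, any two nodes lie on a common cycle. This cycle is covered, so the two nodes are adjacent. The block is therefore a clique, has a spanning cycle, and is covered. A block consisting of one edge is also covered. For each block with an edge, fix an individual who covers it, and orient its edges by her ranking, breaking ties by a fixed linear order $R^T$. Every cycle lies in one block, so the orientation is acyclic. Rank $B$ by a linear extension of it.

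Third, toss a fair coin. On heads, put $A\setminus B$ above $B$ in the order $R^T$. On tails, put it below $B$ in the reverse order.

**Lemma 2.** *$F^*$ satisfies IIA and $\kappa$-PC. Hence $\varepsilon_{\rm IIA}\le\kappa$.*

**Proof.** Fix adjacent $a,b$ and condition on $B$. If both belong to $B$, their order is decided by a fixed member of $V(ab)$ and by $R^T$. Otherwise, it is decided by the coin. Since $B$ does not depend on $\mathbf R$, IIA holds. A unanimous pair is reversed with probability $\frac12\Pr(a\notin B\text{ or }b\notin B)\le\kappa$. **Q.E.D.**

The cyclic profiles of Ando et al. (2003) and Okumura (2024) give a first lower bound.

**Lemma 3.** *If some RARF satisfies $\varepsilon$-PC and $G$ has an uncovered cycle of length $m$, then $\varepsilon\ge1/m$.*

**Proof.** Let the cycle be $a_1,\dots,a_m$, with $a_{m+1}=a_1$. Each individual fails to evaluate some $a_i$. Let her rank $a_{i+1},\dots,a_m,a_1,\dots,a_{i-1}$. Then all $m$ pairs $(a_j,a_{j+1})$ are unanimous, and every linear order reverses at least one of them. **Q.E.D.**

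#### Example 1

In the peer rating model of Ando et al. (2003) and Ng and Sun (2003), each of $n$ individuals ranks the other $n-1$. Here $\kappa=1/n$. The rule $F^*$ draws one individual uniformly, adopts her ranking, and puts her first or last according to the coin. By Lemmas 2 and 3, $\varepsilon_{\rm PC}=\varepsilon_{\rm IIA}=1/n$. Thus, IIA is still free in this model.

In general, Lemma 3 is far from sufficient, and we need to use IIA. Fix an RARF that satisfies IIA. For adjacent $a,b$ and $S\subseteq V$, let $h_{ab}(S)$ be the value of $p_{ab}$ when the members of $S\cap V(ab)$ strictly prefer $a$ and the other members of $V(ab)$ strictly prefer $b$.

The case $\varepsilon=0$ of the next lemma is the additivity theorem of McLennan (1980). The inequality on six alternatives in its proof is known as the 3-fence inequality (Grötschel et al. 1985).

**Lemma 4.** *Suppose that an RARF satisfies $\varepsilon$-PC and IIA, and let $K$ be a clique with $|K|\ge6$. Then there is a probability distribution $\mu$ on $V$ such that $|h_{ab}(S)-\mu(S)|\le300\varepsilon$ for all distinct $a,b\in K$ and all $S\subseteq V$.*

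**Proof.** Let $h$ be the average of $h_{ab}$ over the ordered pairs of distinct elements of $K$. Since $h_{ab}(S)+h_{ba}(V\setminus S)=1$ and $h_{ab}(\emptyset)\le\varepsilon$, we have
$$h(S)+h(V\setminus S)=1,\qquad 0\le h(\emptyset)\le\varepsilon. \tag{2}$$

First, we compare different pairs. Let $a,b,c\in K$ be distinct. Every lottery satisfies $p_{ab}\le p_{ac}+p_{cb}$. If $S$ ranks $a,b,c$ and the others rank $b,c,a$, this gives $h_{ab}(S)\le h_{ac}(S)+\varepsilon$. If $S$ ranks $c,a,b$ and the others rank $b,c,a$, it gives $h_{ab}(S)\le h_{cb}(S)+\varepsilon$. Any ordered pair can be turned into any other by at most three such replacements. Hence
$$|h_{ab}(S)-h(S)|\le3\varepsilon. \tag{3}$$

Second, let $S_1,S_2,S_3$ be disjoint, possibly empty, sets with union $V$. We show that
$$1\le h(S_1)+h(S_2)+h(S_3)\le1+6\varepsilon. \tag{4}$$
Let $S_1$ rank $a,c,b$, let $S_2$ rank $b,a,c$, and let $S_3$ rank $c,b,a$. Then
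$$h_{ab}(S_1)+h_{bc}(S_2)+h_{ca}(S_3)=p_{ab}+p_{bc}+p_{ca}\ge1 .$$
Averaging over $(a,b,c)$ gives the lower bound.

For the upper bound, take distinct $a_1,a_2,a_3,b_1,b_2,b_3\in K$. Let $S_i$ rank $b_j,b_l,a_i,b_i,a_j,a_l$, where $\{i,j,l\}=\{1,2,3\}$. Then $p_{a_ib_i}=h_{a_ib_i}(S_i)$, and the six pairs $(b_j,a_i)$ with $i\ne j$ are unanimous.

Consider a linear order in which $a_i$ is above $b_i$ for exactly $t\ge1$ indices. The highest of these $a_i$ is above $b_j$ for each of the other $t-1$ indices $j$. Thus, the order reverses at least $t-1$ of the six pairs. Taking expectations gives $\sum_ih_{a_ib_i}(S_i)\le1+6\varepsilon$. Averaging over the six alternatives proves (4).

Third, (2) and (4) imply $0\le h(S)+h(T)-h(S\cup T)\le6\varepsilon$ for disjoint $S,T$. Remark 1 therefore applies with $\eta=6\varepsilon$. Writing $c(S)=\sum_{v\in S}c_v$, we obtain $|h(S)-c_0-c(S)|\le144\varepsilon$ for all $S$. In particular, with $P=\{v:c_v>0\}$,
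$$c_0\le145\varepsilon,\qquad c(P)-1\le144\varepsilon-c_0 .$$
If $c(P)\le1$, choose a distribution $\mu$ with $\mu(v)\ge c_v$ on $P$. Otherwise, let $\mu(v)=c_v/c(P)$ on $P$. In both cases, $c(S)\le\mu(S)+\max\{0,c(P)-1\}$. Hence
$$h(S)\le\mu(S)+144\varepsilon+\max\{c_0,144\varepsilon\}\le\mu(S)+289\varepsilon .$$
Applying this to $V\setminus S$ and using (2) gives $h(S)\ge\mu(S)-289\varepsilon$. The lemma now follows from (3). **Q.E.D.**

Applied to a single pair, Lemma 4 loses a large constant factor. We avoid this loss by applying it only to the two ends of a long chain of unanimous pairs.

**Lemma 5.** *Suppose that an RARF satisfies $\varepsilon$-PC and IIA. Then, for every clique $K$, with $\delta=\delta(K)$,*
$$\varepsilon\ge\frac{\delta}{(1+18\sqrt\delta)^2}\ge\frac{\delta}{361}.$$

**Proof.** The second inequality holds because $\delta\le1$. For the first, we may assume that $\delta>0$, so that $K$ is uncovered. If $|K|\le5$, Lemma 3 gives $\varepsilon\ge1/5$, which suffices. Thus, let $|K|\ge6$ and take $\mu$ from Lemma 4. Put $x=\delta^{-1/2}$ and $t=\lceil18x\rceil$.

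For $Z\subseteq K$, let $U(Z)=\{v:Z\not\subseteq A_v\}$. We show that
$$\mu(U(Z))\le(t+299)\varepsilon\quad\text{whenever }|Z|\le t. \tag{5}$$
Enlarging $Z$ if necessary, write $Z=\{a_1,\dots,a_m\}$ with $2\le m\le t$. Individuals outside $U(Z)$ rank $a_1,\dots,a_m$. An individual in $U(Z)$ fails to evaluate some $a_i$, and she ranks $a_{i+1},\dots,a_m,a_1,\dots,a_{i-1}$.

The pairs $(a_j,a_{j+1})$ with $j<m$ are unanimous. A member of $V(a_1a_m)$ prefers $a_m$ to $a_1$ exactly when she belongs to $U(Z)$. Hence
$$h_{a_ma_1}(U(Z))=p_{a_ma_1}\le\sum_{j<m}p_{a_{j+1}a_j}\le(t-1)\varepsilon,$$
and Lemma 4 gives (5).

Now form $Z$ by $t$ independent draws from an optimal $\nu$ in (1). Each individual belongs to $U(Z)$ with probability at least $1-(1-\delta)^t\ge t\delta/(1+t\delta)$. Taking expectations in (5), we obtain
$$\frac1\varepsilon\le(t+299)\Big(1+\frac{x^2}{t}\Big)\le x^2+18x+300+\frac{299}{18}x\le(x+18)^2 .$$
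This is the first inequality. **Q.E.D.**

We can now state the result for non-trivial evaluability profiles.

**Theorem 1.** *If the evaluability profile is non-trivial, then*
$$\frac{\kappa}{(1+18\sqrt\kappa)^2}\le\varepsilon_{\rm IIA}\le\kappa .$$

**Proof.** Since $\kappa=\delta(A)$, this follows from Lemma 2 and from Lemma 5 with $K=A$. **Q.E.D.**

In this class, $F^*$ can be taken to draw an individual from an optimal $\mu$ in (1) and to follow her on the alternatives she evaluates. By Theorem 1, this random dictatorship is asymptotically optimal under IIA as $\kappa\to0$, uniformly in $|A|$ and $|V|$.

Second, we consider arbitrary evaluability profiles. Here, cycles that pass through several cliques are a further source of error. Let $\delta^*$ be the largest value of $\delta(K)$ over the maximal cliques. The next lemma does not assume IIA.

**Lemma 6.** *If some RARF satisfies $\varepsilon$-PC, then $\kappa\le3\cdot10^7\varepsilon+2\delta^*$.*

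**Proof.** If $\varepsilon=0$, then $A$ is safe by Lemma 3. Since $\kappa\le1$, we may therefore assume that $0<3\cdot10^7\varepsilon<1$ and $\delta^*<1/2$. By Lemma 3, every cycle of length four is covered.

It follows that distinct maximal cliques $K,L$ share at most one alternative. Indeed, suppose that they share $a$ and $b$. For all $c\in K\setminus L$ and $c'\in L\setminus K$, the cycle $a,c,b,c'$ is covered, so $c$ and $c'$ are adjacent. Then $K\cup L$ is a clique, which is a contradiction. Thus, each edge of $G$ and each set $A_v$ lies in exactly one maximal clique.

Let $\Gamma$ be the bipartite graph whose nodes are the alternatives and the maximal cliques, with $a$ joined to $K$ if $a\in K$. For $B\subseteq A$, let $\Gamma_B$ be obtained from $\Gamma$ by deleting $A\setminus B$.

**Claim 1.** *If a connected subgraph $H$ of $\Gamma$ has $m$ edges and cyclomatic number $r\ge1$, then $r\le10^6\varepsilon m$.*

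**Proof.** Take the splitting $D$ of $H$ given by Lemma 1. Let $y$ be a copy of a clique. Record the pair $(a,b)$ at $y$ whenever $D$ has an arc from a copy of $a$ to $y$ and an arc from $y$ to a copy of $b$. By (i), the number of pairs recorded at $y$ is at most the degree of $y$. Hence at most $m$ pairs are recorded in total.

Fix a maximal clique $K$. Each $a\in K$ is joined to $K$ by only one edge of $\Gamma$. Therefore, no alternative is both a first entry and a second entry of pairs recorded at copies of $K$. Choose a linear order on $K$ with all these first entries above all these second entries. Let each $v$ with $A_v\subseteq K$ submit its restriction to $A_v$. Doing this for every $K$ makes every recorded pair unanimous.

Given any linear order on $A$, delete each $y$ at which a recorded pair is reversed. No directed cycle of $D$ remains, because the alternatives along it would strictly descend in the linear order. By (ii), every linear order therefore reverses at least $r/10^6$ recorded pairs. By $\varepsilon$-PC, the expected number reversed is at most $\varepsilon m$. **Q.E.D.**

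Put $x=10^{-7}/\varepsilon>3$ and $q=\lceil x\rceil$. The next claim uses the usual coloring argument for path-degenerate graphs; see Lin and Ossona de Mendez (2025).

**Claim 2.** *Every $B\subseteq A$ can be colored with $q$ colors so that each cycle of $\Gamma_B$ contains alternatives of all $q$ colors.*

**Proof.** We use induction on $|B|$. If $\Gamma_B$ is a forest, any coloring works. Otherwise, repeatedly delete nodes of degree at most one, which destroys no cycle. Let $H$ be a component of what remains, with $m$ edges and cyclomatic number $r\ge1$. By Claim 1, $m\ge10xr$.

If $H$ is a cycle, it contains at least $5x\ge q$ alternatives. If not, $H$ is a subdivision of a multigraph with minimum degree at least three and cyclomatic number $r$. This multigraph has at most $3(r-1)$ edges, so one of them is subdivided into at least $10x/3$ edges. Its interior nodes have degree two in $H$ and alternate between alternatives and cliques. At least $5x/3-1\ge q$ of them are alternatives.

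In both cases, there is a set $Q\subseteq B$ of $q$ alternatives such that any cycle of $\Gamma_B$ that meets $Q$ contains $Q$. Color $B\setminus Q$ by induction, and give distinct colors to the members of $Q$. **Q.E.D.**

Finally, we construct a random safe set. Color $A$ as in Claim 2, and delete the class of a uniformly chosen color. Let $B_0$ be the remaining set. Then $\Gamma_{B_0}$ is a forest, and $\Pr(a\notin B_0)=1/q\le10^7\varepsilon$ for each $a$.

In each component of this forest that contains an alternative, choose an alternative as the root. Each maximal clique $K$ that meets $B_0$ then has a parent $a_K\in K$. Draw an individual $v_K$ from an optimal $\mu$ in (1) for $K$, conditioned on $V(a_K)$. For each $a\in K$,
$$\Pr(a\notin A_{v_K}\mid B_0)\le\frac{\delta^*}{1-\delta^*}\le2\delta^* .$$
For each such $K$, delete from $B_0$ the children of $K$ that $v_K$ does not evaluate. Let $B$ be the remaining set. An alternative has at most one parent, so $\Pr(a\notin B)\le10^7\varepsilon+2\delta^*$. Moreover, $B\cap K\subseteq A_{v_K}$ for every maximal clique $K$ that meets $B$.

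It remains to show that $B$ is safe. Consider a cycle of $G$ within $B$. Suppose that its two edges at some node $a$ lie in different maximal cliques $K$ and $L$. The rest of the cycle then gives a walk from $K$ to $L$ in $\Gamma_{B_0}$ that avoids $a$. This is impossible in a forest, because $a$ is joined to both. Hence the cycle lies in a single maximal clique $K$, and $v_K$ covers it. **Q.E.D.**

**Theorem 2.** *For every evaluability profile, $10^{-8}\kappa\le\varepsilon_{\rm IIA}\le\kappa$.*

**Proof.** The upper bound is Lemma 2. By Lemma 5, $\delta^*\le361\varepsilon_{\rm IIA}$. Lemma 6 then gives $\kappa\le(3\cdot10^7+722)\varepsilon_{\rm IIA}$. **Q.E.D.**

Thus, up to an absolute constant, no independent lottery has a smaller error than one that restores Condition 1 by setting alternatives aside before the rankings are read.

#### Example 2

Suppose that each individual evaluates two alternatives and that $G$ is 3-regular and triangle-free. Then $\delta^*=0$, and the safe sets are those that induce forests. If deleting $j$ nodes leaves a forest, then $3|A|/2-3j\le|A|-j$, so $j\ge|A|/4$. Hence $\kappa\ge1/4$. By Lemma 6, the error is bounded away from zero on this whole class, even without IIA and however long the shortest cycle is.

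Third, we bound the cost of IIA.

**Theorem 3.** *For every evaluability profile,*
$$\varepsilon_{\rm IIA}\le\min\Big\{\frac{|A|}{2},\ 10^8+2\ln|V|\Big\}\,\varepsilon_{\rm PC}.$$
*If the evaluability profile is non-trivial, then also $\varepsilon_{\rm IIA}\le(1+\ln|V|)\,\varepsilon_{\rm PC}$.*

**Proof.** If Condition 1 holds, both errors are zero. Otherwise, $\varepsilon_{\rm PC}\ge1/|A|$ by Lemma 3, while $\varepsilon_{\rm IIA}\le1/2$. This gives the factor $|A|/2$.

For the other bounds, we use the classical logarithmic comparison of fractional and integral covers (Lovász 1975). Let $K$ be a clique with $\delta=\delta(K)>0$. Draw $t=\lfloor(\ln|V|)/\delta\rfloor+1$ alternatives independently from an optimal $\nu$ in (1). They form a covered set with probability at most $|V|(1-\delta)^t<1$. Hence there is an uncovered cycle of length at most $t\le(1+\ln|V|)/\delta$. By Lemma 3,
$$\delta(K)\le(1+\ln|V|)\,\varepsilon_{\rm PC}.$$
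In the non-trivial case, the result follows from $\varepsilon_{\rm IIA}\le\kappa=\delta(A)$. In the general case, it follows from Lemmas 2 and 6. **Q.E.D.**

## 4 Errors of specific evaluability profiles

We now show that the cost in Theorem 3 actually arises. Let $k\ge1$ and $|A|=n\ge3k$. In the **$k$-conflict profile**, there is one individual for each set of $k$ alternatives, and she evaluates all the other alternatives. The case $k=1$ is the peer rating model.

**Theorem 4.** *For the $k$-conflict profile with $n\ge3k$,*
$$\frac1{n-k+1}\le\varepsilon_{\rm PC}\le\frac1{n-3k+2},\qquad \frac{k/n}{(1+18\sqrt{k/n})^2}\le\varepsilon_{\rm IIA}\le\frac kn .$$

**Proof.** The profile is non-trivial, and the uniform distributions in (1) show that $\kappa=k/n$. Thus, Theorem 1 gives the bounds on $\varepsilon_{\rm IIA}$. Any $n-k+1$ alternatives are uncovered, so Lemma 3 gives the lower bound on $\varepsilon_{\rm PC}$.

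For the upper bound, fix $\mathbf R$ and draw an arc from $a$ to $b$ whenever $(a,b)$ is unanimous. Any set of at most $n-k$ alternatives is covered, and hence contains no directed cycle. If there is no directed cycle at all, choose a linear extension.

Otherwise, take a node $u$ on a directed cycle. Its predecessor on the cycle is at a finite directed distance of at least $n-k$ from $u$. Hence each of the distances $0,1,\dots,n-k$ occurs. Choose $t$ uniformly from $\{k-1,\dots,n-2k\}$, and let $X$ be the set of alternatives at distance at most $t$ from $u$.

Both $X$ and $A\setminus X$ have at least $k$ elements, so neither contains a directed cycle. Rank each of them by a linear extension, and put $A\setminus X$ above $X$. A unanimous pair $(a,b)$ is reversed only if $a\in X$ and $b\notin X$, which requires $a$ to be at distance exactly $t$. This has probability at most $1/(n-3k+2)$. **Q.E.D.**

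Table 1 lists three cases, the first of which is Example 1.

| | $\varepsilon_{\rm PC}$ | $\varepsilon_{\rm IIA}$ | $\varepsilon_{\rm IIA}/\varepsilon_{\rm PC}$ |
|---|---|---|---|
| $k=1$ | $1/n$ | $1/n$ | $1$ |
| $k=o(n)$ | $(1+o(1))/n$ | $(1+o(1))k/n$ | $(1+o(1))k$ |
| $k=n/4$ | at most $4/n$ | at least $1/400$ | at least $n/1600$ |

**Table 1:** Errors of $k$-conflict profiles

Since $\ln|V|\le n$ for these profiles, the last row gives the following result.

**Corollary 1.** *There are arbitrarily large non-trivial evaluability profiles with*
$$\frac{\varepsilon_{\rm IIA}}{\varepsilon_{\rm PC}}\ge\frac{|A|}{1600}\ge\frac{\ln|V|}{1600}.$$
*Hence the orders $|A|$ and $\ln|V|$ in Theorem 3 cannot be improved.*

## 5 Concluding Remarks

The Pareto criterion and IIA make different demands on a committee. In the $k$-conflict profiles, the error without IIA is small because a cycle has to be long to escape every evaluator. With IIA, a small error in a non-trivial profile requires more: there must be a single lottery over the individuals under which each alternative is almost certain to be evaluated. The two demands coincide at zero error, which is why the difference does not appear in the results of Okumura (2024). With two conflicts per individual, IIA already doubles the error asymptotically.

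The constant in Theorem 2 is very poor and has not been optimized. The content of that theorem is that the constant does not depend on the problem. We do not know its best value, or whether the correction of order $\sqrt\kappa$ in Theorem 1 is necessary.

## Reference

Ando, K., Ohara, A., Yamamoto, Y. 2003. Impossibility theorems on mutual evaluation (in Japanese). Journal of the Operations Research Society of Japan 46, 523–532.

Arrow, K.J. 1963. Social Choice and Individual Values, 2nd Edition. Wiley, New York.

Barberà, S., Sonnenschein, H. 1978. Preference aggregation with randomized social orderings. Journal of Economic Theory 18, 244–254.

Feige, U., Feldman, M., Talgam-Cohen, I. 2020. Approximate modularity revisited. SIAM Journal on Computing 49, 67–97. arXiv:1612.02034.

Fujiwara-Greve, T., Kawada, Y., Nakamura, Y., Okamoto, N. 2023. Accountable voting. SSRN 4406802.

Golumbic, M.C., Hirst, T., Lewenstein, M. 2001. Uniquely restricted matchings. Algorithmica 31, 139–154.

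Grötschel, M., Jünger, M., Reinelt, G. 1985. Facets of the linear ordering polytope. Mathematical Programming 33, 43–60.

Ho, B.S., Kania, T. 2026. A new bound for the Kalton–Roberts constant. arXiv:2606.06807.

Kalai, G. 2002. A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. Advances in Applied Mathematics 29, 412–426.

Kalton, N.J., Roberts, J.W. 1983. Uniformly exhaustive submeasures and nearly additive set functions. Transactions of the American Mathematical Society 278, 803–816.

Leung, S., Lui, E., Pass, R. 2015. Stronger impossibility results for strategy-proof voting with i.i.d. beliefs. arXiv:1504.02514.

Lin, Y., Ossona de Mendez, P. 2025. Path degeneracy and applications. arXiv:2503.18614.

Lovász, L. 1975. On the ratio of optimal integral and fractional covers. Discrete Mathematics 13, 383–390.

McLennan, A. 1980. Randomized preference aggregation: additivity of power and strategy proofness. Journal of Economic Theory 22, 1–11.

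Mossel, E. 2012. A quantitative Arrow theorem. Probability Theory and Related Fields 154, 49–88.

Nandeibam, S. 2003. A reexamination of additivity of power in randomized social preference. Review of Economic Design 8, 293–299.

Ng, Y.K., Sun, G.Z. 2003. Exclusion of self evaluations in peer ratings: an impossibility and some proposals. Social Choice and Welfare 20, 443–456.

Ohbo, K., Tsurutani, M., Umezawa, M., Yamamoto, Y. 2005. Social welfare function for restricted individual preference domain. Pacific Journal of Optimization 1, 315–325.

Okumura, Y. 2024. Aggregating incomplete rankings. arXiv:2402.16309.
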